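\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Buf}{\mathit{Buf}}
\newcommand{\Mem}{\mathit{Mem}}
\newcommand{\io}{\mathfrak{I}}
\newcommand{\cache}{\mathfrak{C}}
\newcommand{\BS}{\mathbb{S}}

\begin{document}

\title{A Simpler Proof of the Emulation Theorem for Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the Emulation Theorem of Sen, Chatterjee and
Dumir. The theorem turns an I/O algorithm with $T$ block transfers and
processing time $I$ into one that takes $O(I+(L+B)T)$ steps on a
direct-mapped cache of the same capacity, with block size $B$ and miss
penalty $L$. As in the original proof, the buffer that represents the fast
memory starts out in cache; this is unnecessary if the algorithm reads at
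least a cacheful of data. We treat every transfer alike, by an exchange, a
copy and a second exchange. The proof needs no intermediate blocks, no case
analysis of collisions, and no invariant on the contents of the cache. It
also lowers the bound on misses from four per transfer to two. We further
prove the extension to set-associative LRU caches, where the I/O algorithm
uses half the capacity, by a direct count.
\end{abstract}

\section{Introduction}

A model of computation gains much of its value from the algorithms already
designed for it. The I/O model of Aggarwal and Vitter~\cite{AV} has a large
stock of these, and one would like to reuse them between cache and main
memory. The obstacle is that an I/O algorithm decides where each block is
placed, whereas a cache decides this from the block's address. Two blocks
that are assigned the same place can evict each other at every reference,
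however much of the cache is idle.

Sen, Chatterjee and Dumir~\cite{SCD} overcame this obstacle with their
Emulation Theorem. They represent the fast memory by a buffer that covers the
cache exactly once, and they replace each block transfer by a copying loop.
Their proof then deals with two difficulties.
\begin{itemize}
\item The source and the target of a copy may collide in the cache. This
case is treated separately, by routing the data through one of two
intermediate blocks.
\item The transferred block and the intermediate block displace parts of the
buffer. The proof keeps the whole buffer resident as an invariant, and in
each round it identifies and restores the displaced blocks.
\end{itemize}

We keep their buffer and drop both devices. Our starting point is that the
buffer has no conflicts with itself, so it can be rearranged freely. For the
duration of a transfer, we move the frame concerned to a part of the buffer
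where it does not collide. A transfer then brings at most one outside block
into the cache, and this evicts at most one block of the buffer. That is the
whole analysis.

The paper is laid out as follows. Section~\ref{sec:related} reviews earlier
work. Section~\ref{sec:model} fixes the model, proves the Emulation Theorem,
and then treats set-associative caches. Section~\ref{sec:concl} concludes.

\section{Related work}
\label{sec:related}

The cache model, both emulation theorems and the use of a buffer as the fast
memory are due to Sen, Chatterjee and Dumir~\cite[Theorems 3.1 and 3.3]{SCD}.
Theirs is the simplest earlier proof of the full theorem that we know. They
trace the idea of copying to Lam, Rothberg and Wolf~\cite{LRW} and to Carter
and Gatlin~\cite{CG}. They also mention two ways to do without intermediate
blocks. One needs $B$ registers. The other places the buffer at random, and
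gives an expected bound with an extra term for collisions. Our scheme is
deterministic and uses $O(1)$ registers.

Other approaches to limited associativity also rely on randomization.
Frigo et al.~\cite{FLPR} simulate a fully associative LRU cache by hashing.
Mehlhorn and Sanders~\cite{MS} randomize starting addresses in algorithms
that scan several sequences. Bender et al.~\cite{BDFT} compare
set-associative and fully associative caches under a random address mapping.

The ingredients of our proof are familiar in other settings. Exchanging data
between cache sets to imitate associativity appears in the column-associative
hardware of Agarwal and Pudar~\cite{AP}, and Peserico~\cite{P} studies paging
in which items can move within the cache. Charging a miss to an earlier
eviction is standard; see, for example, \cite[Lemma 2]{BDFT}. For
set-associative caches, \cite{SCD} invokes the competitive analysis of LRU by
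Sleator and Tarjan~\cite{ST}. Our count rests on the same elementary property
of LRU as that analysis, but does not use its result.

\section{The cache model}
\label{sec:model}

We use the models of~\cite{SCD}. In the I/O model $\io(M,B)$, the slow memory
consists of blocks of $B$ words, and the fast memory consists of $m=M/B\ge3$
\emph{frames} of $B$ words each, numbered from $0$. A \emph{transfer} copies a
block into a frame or a frame into a block. All other instructions refer only
to the fast memory and to $O(1)$ registers. Their number is the
\emph{processing time}.

In the cache model $\cache(M,B,L)$, a program with $O(1)$ registers addresses
main memory directly. The cache has sets $0,\dots,m-1$, each holding one
block. A fixed map $\BS$, computable in constant time, assigns a set to each
block. A reference to a block that is absent from its set is a \emph{miss};
it loads that block and evicts the previous occupant. The \emph{running time}
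is the number of instructions plus $L$ times the number of misses.

The emulation keeps the slow memory in an array $\Mem$ of blocks and the fast
memory in a disjoint array $\Buf$. Two conventions carry over
from~\cite{SCD}.
\begin{itemize}
\item Block $\Buf[i]$ maps to set $i$. Under the usual modulo mapping, any $m$
consecutive blocks will do, once the sets are suitably numbered.
\item The invariant of~\cite{SCD} presupposes that $\Buf$ is in cache before
the first round. We call this a \emph{warm start}: the run is preceded by a
scan of $\Buf$ that is not charged.
\end{itemize}
To cover other initial states as well, we call a miss on the first reference
to a block of $\Buf$ a \emph{start-up miss}. There is at most one for each
block of $\Buf$. In a warm start they all belong to the uncharged scan.

\subsection{Emulating I/O algorithms}

\begin{theorem}[Emulation Theorem]
\label{thm:emu}
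Let $A$ be an algorithm in $\io(M,B)$ with $T$ transfers and processing time
$I$. There is an equivalent algorithm $A^c$ in $\cache(M,B,L)$ that uses $m$
additional blocks, executes $O(I+BT)$ instructions, and has at most $2T$
misses besides start-up misses. Hence $A^c$ runs in $O(I+(L+B)T)$ steps from
a warm start, and from any initial state if $T=\Omega(m)$.
\end{theorem}

\begin{figure}[ht]
\begin{center}
\begin{tabular}{|l|}
\hline
\textbf{Transfer between block $b$ and frame $a$, in either direction}\\
\hline
Let $c\in\{0,1\}$ be different from $\BS(\Mem[b])$.\\
1. Exchange the contents of $\Buf[a]$ and $\Buf[c]$.\\
2. Copy between $\Mem[b]$ and $\Buf[c]$, in the direction of the transfer.\\
3. Exchange the contents of $\Buf[a]$ and $\Buf[c]$.\\
\hline
\end{tabular}
\end{center}
\caption{Emulation of one transfer. Each step proceeds word by word through
registers. Exchanging a block with itself changes nothing.}
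\label{fig:emu}
\end{figure}

\begin{proof}
Algorithm $A^c$ does the processing of $A$ in $\Buf$ and performs each
transfer as in Figure~\ref{fig:emu}. Step~1 puts frame $a$ in position $c$,
Step~2 carries out the transfer there, and Step~3 returns both frames to
their places. So $A^c$ is equivalent to $A$, and it spends $O(B)$
instructions per transfer.

The array $\Mem$ is referenced only in Step~2. The only other block
referenced in that step is $\Buf[c]$, which maps to a different set and so
cannot evict $\Mem[b]$. Thus there are at most $T$ misses on $\Mem$.

The blocks of $\Buf$ map to distinct sets, so only a miss on $\Mem$ can evict
one of them. They therefore suffer at most $T$ evictions in all. Apart from
start-up misses, each miss on a block of $\Buf$ requires an eviction of that
block since its previous reference. Thus there are at most $T$ such misses.
\end{proof}

\begin{remark}
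The proof in~\cite{SCD} uses $m+2$ additional blocks and bounds the cost of a
transfer by $4L+2B$, counting $B$ for each block copied. If an exchange counts
as two copies, our cost is $2L+5B$. We make more references but have a smaller
bound on misses, the same one that~\cite{SCD} obtains with $B$ registers. The
proof works for any $c\ne\BS(\Mem[b])$, so an implementation may take $c=a$
and skip the exchanges whenever this is allowed.
\end{remark}

\begin{remark}
The initial state matters, both here and in~\cite{SCD}, because $A$ could fill
its fast memory with scratch data without making a transfer. It is irrelevant
if $A$ reads an input of $N\ge M$ words, since then $T\ge m$. It is also
irrelevant if $A$ computes only in frames that take part in some transfer,
since then $A^c$ references at most $2T$ blocks of $\Buf$.
\end{remark}

The applications in~\cite{SCD} concern \emph{block-efficient} algorithms, for
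which $BT=O(I)$. For these the theorem takes the following form.

\begin{corollary}
A block-efficient algorithm in $\io(M,B)$ that reads an input of at least $M$
words can be emulated in $\cache(M,B,L)$ in $O(I+LT)$ steps, from any initial
state of the cache.
\end{corollary}

\subsection{Extension to set-associative caches}

In a $k$-way set-associative cache there are $s=m/k$ sets, each holding $k$
blocks. A miss in a full set evicts its least recently used (LRU) block.
Following~\cite{SCD}, we now give the I/O algorithm half the capacity. So
$\Buf$ has $m/2$ blocks, and $\Buf[i]$ maps to set $i\bmod s$. Each set
receives at most $h=\lceil k/2\rceil$ blocks of $\Buf$.

\begin{theorem}[Generalized Emulation Theorem]
\label{thm:gen}
Let $A$ be an algorithm in $\io(M/2,B)$ with $T$ transfers and processing time
$I$. On a $k$-way set-associative LRU cache with parameters $M,B,L$, there is
an equivalent algorithm $A^c$ that uses $m/2$ additional blocks, executes
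$O(I+BT)$ instructions, and has at most $2T$ misses besides start-up misses.
Hence $A^c$ runs in $O(I+(L+B)T)$ steps from a warm start, and from any
initial state if $T=\Omega(m)$. The constants do not depend on $k$.
\end{theorem}

\begin{proof}
For $k=1$, the proof of Theorem~\ref{thm:emu} applies unchanged to the shorter
buffer. For $k\ge2$, we omit the exchanges and copy directly between $\Mem[b]$
and $\Buf[a]$. A transfer then references these two blocks alternately, $B$
times each. Only the bound on misses needs proof.

Call the references strictly between two consecutive references to a block $x$
a \emph{gap} of $x$. LRU evicts $x$ only when $k-1$ other blocks of its set
have been used more recently and yet another is requested. So a gap that is
followed by a miss on $x$ contains at least $k$ distinct blocks of the set of
$x$. In particular, a gap of length one is followed by a hit. Each transfer
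therefore misses at most once on $\Mem$.

Now fix a set $\sigma$, and let $T_\sigma$ be the number of transfers whose
block of $\Mem$ maps to $\sigma$. Let $x$ be a block of $\Buf$ that maps to
$\sigma$. A gap followed by a miss on $x$ contains at least $k-(h-1)\ge h$
distinct blocks of $\Mem$ that map to $\sigma$. These are referenced by at
least $h$ of the $T_\sigma$ transfers; charge the miss to each of those
transfers.

No transfer is charged for two misses on $x$. If the transfer does not involve
$x$, it meets at most one gap of $x$. If it does, all but one of its references
to $\Mem$ form gaps of length one, which are followed by hits. Hence $x$ has at
most $T_\sigma/h$ misses after its first reference. Summing over the at most
$h$ choices of $x$, and then over $\sigma$, bounds the misses on $\Buf$ other
than start-up misses by $\sum_\sigma T_\sigma=T$.
\end{proof}

\section{Conclusions}
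\label{sec:concl}

The buffer of Sen, Chatterjee and Dumir already contains a safe partner for
every block of memory. Routing each transfer through such a partner removes the
need for intermediate blocks. The cost on a direct-mapped cache then follows
from counting evictions, with no need to track or restore the contents of the
cache. The price is a larger constant on the copying work, and we have not
measured how this trades against the smaller bound on misses in practice. Like
the original theorems, ours concern a single level of cache with known
parameters.

\end{document}
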